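\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Counting Proof that Two Lempel-Ziv Algorithms with Side Information Are Optimal for Stationary Finite-Alphabet Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Im and Verd\'u gave two Lempel-Ziv algorithms that use side information shared by compressor and decompressor, one with fixed-length parsing and one with a sliding window.
We derive both of their optimality theorems from one double-counting inequality.
For any jointly stationary source and side information on finite alphabets, the expected rate of each algorithm approaches the conditional entropy rate when first the data length, and then the phrase length or window size, goes to infinity.
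The proofs use neither Kac's lemma, nor limit theorems for recurrence times, nor typical sets, nor the ergodic theorem.
In particular, the ergodicity originally assumed for the sliding-window algorithm is not needed.
\end{abstract}

\section{Introduction}

Lempel-Ziv (LZ) algorithms \cite{LZ1976,ZL1977,ZL1978} compress a source of unknown statistics by replacing strings with pointers to earlier copies.
Their probabilistic analysis often rests on recurrence times.
Willems \cite{W1989} used Kac's lemma \cite{K1947} to analyze a scheme with phrases of fixed length, and Wyner and Ziv \cite{WZ1994} used recurrence times to prove that sliding-window LZ77 attains the entropy rate of a stationary ergodic source.

When both terminals hold a correlated sequence, such as an older version of a file or a reference genome, the benchmark becomes the conditional entropy rate.
A conditional form of LZ78 appears in \cite{Z1985,UK2003}.
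Subrahmanya and Berger \cite{SB1995} gave a conditional sliding-window algorithm, whose optimality was established by Jacob and Bansal \cite{JB2008} and Jain and Bansal \cite{JB2017}.
Gavalakis and Kontoyiannis \cite{GK2020} review that work and obtain second-order asymptotics for an idealized scheme, starting from a conditional Kac theorem proved in \cite{JB2008} with induced transformations.

Im and Verd\'u \cite{IV2017} proved two optimality theorems in this setting.
Their Theorem 2 concerns a fixed-length-parsing algorithm and stationary processes.
Its proof passes through a conditional Kac lemma, a computation of mean repeated recurrence times, and a bound for each phrase.
Their Theorem 3 concerns a sliding-window algorithm and stationary ergodic processes.
Its proof lays down a grid whose spacing depends on the joint entropy rate and sorts the phrases into four classes.
It then invokes the recurrence theorem of \cite{WZ1994} for the joint process and a theorem of Algoet on repeated recurrence times for the side information.

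This paper proves both theorems, for all jointly stationary finite-alphabet processes, by one elementary argument.
In either algorithm, a pointer selects one of several positions at which the side information of the current phrase occurs.
We turn this around: we fix a position and look at the phrases that count it.
These phrases, extended by one symbol in the sliding-window case, are all different, while their side information can be read off at the fixed position.
Their conditional probabilities therefore satisfy a Kraft inequality.
Summing over positions and applying Jensen's inequality bounds the total length of the pointers.
This bound holds realization by realization, so no probability has to be estimated at the data-dependent phrase boundaries.

The ingredients are classical.
Lemma \ref{lemma:count} is a weighted form of the argument of Elias \cite{E1987} and Bentley \emph{et al.} \cite{BSTW1986}, who add up the gaps between occurrences of a symbol and use concavity.
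Counting distinct phrases goes back to \cite{LZ1976,ZL1977}; a recent version for windows is \cite[Lemma 4.1]{Wu2026}.
Shields \cite{S1999} analyzed the sliding window on individual sequences without side information.
Comparing distinct phrases with a Markov approximation is the idea behind Ziv's inequality \cite[Lemma 13.5.5]{CT2006}, which has conditional counterparts for LZ78 \cite{M2000,M2025}.
Our contribution is the double count over side-information matches, which makes these tools apply to the pointers of \cite{IV2017}.

Sections \ref{section:fix} and \ref{section:var} recall the two algorithms, numbered as in \cite{IV2017}.
Section \ref{section:ana} contains the proofs.

\section{Fixed-length-parsing universal compression}\label{section:fix}

Throughout, the source $\mathbf{X}=(X_t)_{t\in\mathbb{Z}}$ and the side information $\mathbf{Y}=(Y_t)_{t\in\mathbb{Z}}$ are jointly stationary, with finite alphabets $\mathcal{A}$ and $\mathcal{B}$.
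Put
\begin{align*}
Z_t\triangleq(X_t,Y_t),\qquad
\alpha\triangleq|\mathcal{A}||\mathcal{B}|,\qquad
H(\mathbf{X}|\mathbf{Y})\triangleq\lim_{n\to\infty}\frac1n H(X_1^n|Y_1^n).
\end{align*}
Logarithms are binary, $[a:b]$ is the set of integers from $a$ to $b$, and $\ell(\cdot)$ is the length of a binary string.
For a phrase occupying $[u:u+l-1]$, a position $s$ is a \emph{$\mathbf{Y}$-match} if $Y_s^{s+l-1}=Y_u^{u+l-1}$, and a \emph{joint match} if $Z_s^{s+l-1}=Z_u^{u+l-1}$.
A match may overlap the phrase.

\subsection{Algorithm 1}

The string $X_1^{NL}$ is cut into $N$ phrases of length $L$, the $i$-th of which starts at $u_i=(i-1)L+1$.
Let $k=\lceil L\log|\mathcal{A}|\rceil$, and let $h_k$ be the prefix code of \cite{W1989} on $[1:2^k]$, with lengths
\begin{align*}
\ell(h_k(n))=\lceil\log(1+k)\rceil+\lfloor\log n\rfloor\,\mathbf{1}\{n<2^k\}.
\end{align*}
The first phrase is written out in $k$ bits.
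For $i\geq2$, let $v_i$ be the last joint match of phrase $i$ in $[1:u_i-1]$, and let $n_i$ be the number of its $\mathbf{Y}$-matches in $[v_i:u_i-1]$.
\begin{itemize}
\item If $v_i$ exists and $n_i<2^k$, the output is $h_k(n_i)$.
\item Otherwise, the output is $h_k(2^k)$, and then the phrase itself in $k$ bits.
\end{itemize}
The complete output is denoted by $w_1(X_1^{NL}|Y_1^{NL})$.

\section{Variable-length-parsing universal compression}\label{section:var}

\subsection{Algorithm 4}

The input is $X_1^K$ and the window has size $n_w<K$.
Phrase lengths are described by a prefix code $g$ that satisfies $\ell(g(n))\leq\gamma\log(n+1)$ for a constant $\gamma$ and all $n\geq1$.
After writing out $X_1^{n_w}$ in $\lceil n_w\log|\mathcal{A}|\rceil$ bits, the compressor sets $u_1=n_w+1$ and repeats the following steps as long as $u_i\leq K$.
\begin{enumerate}
\item Let $l_i$ be the largest $l\in[1:K-u_i+1]$ such that $[u_i:u_i+l-1]$ has a joint match in the window $[u_i-n_w:u_i-1]$.
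If there is no such $l$, let $l_i=1$.
Output $g(l_i)$.
\item Let $c_i$ be the number of $\mathbf{Y}$-matches of the phrase $[u_i:u_i+l_i-1]$ in the window.
If $l_i=1$ or $\lceil\log c_i\rceil\geq\lceil l_i\log|\mathcal{A}|\rceil$, write out the phrase in $\lceil l_i\log|\mathcal{A}|\rceil$ bits.
Otherwise, use $\lceil\log c_i\rceil$ bits to single out a joint match among the $\mathbf{Y}$-matches.
\item Continue from $u_{i+1}=u_i+l_i$.
\end{enumerate}
The complete output is denoted by $w_4(X_1^K|Y_1^K)$.
Step 2 uses $\lceil\log|\mathcal{A}|\rceil$ bits if $l_i=1$, and at most $\lceil\log c_i\rceil$ bits if $l_i>1$.
Hence the number of bits spent on phrase $i$ is at most
\begin{align}
\log(c_i+1)+\gamma\log(l_i+1)+\log(2\alpha).\label{eqn:cost}
\end{align}

\section{Analysis}\label{section:ana}

Theorems \ref{theorem:fix} and \ref{theorem:var} below are Theorems 2 and 3 of \cite{IV2017}, the latter without its ergodicity hypothesis.
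We write $\limsup$ where \cite{IV2017} writes $\lim$, so that the bounds do not presuppose the existence of the limits.
Both proofs use the following inequality.

\begin{lemma}\label{lemma:count}
Let $S_1,\dots,S_m$ be nonempty subsets of $[1:K]$, and let $q_1,\dots,q_m$ be positive weights such that
\begin{align}
\sum_{i:\,s\in S_i}q_i\leq1\qquad\text{for every }s\in[1:K].\label{eqn:kraft}
\end{align}
Then
\begin{align*}
\sum_{i=1}^m\log|S_i|\leq\sum_{i=1}^m\log\frac1{q_i}+m\log\frac Km.
\end{align*}
\end{lemma}
\begin{proof}
Summing \eqref{eqn:kraft} over $s$ gives $\sum_i q_i|S_i|\leq K$.
By concavity of the logarithm, $\frac1m\sum_i\log(q_i|S_i|)\leq\log\frac Km$.
\end{proof}

\subsection{Optimality of Algorithm 1}

\begin{theorem}\label{theorem:fix}
For any jointly stationary finite-alphabet processes $\mathbf{X},\mathbf{Y}$,
\begin{align*}
\limsup_{L\to\infty}\limsup_{N\to\infty}\frac{\mathbb{E}\left[\ell(w_1(X_1^{NL}|Y_1^{NL}))\right]}{NL}\leq H(\mathbf{X}|\mathbf{Y}).
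\end{align*}
\end{theorem}
\begin{proof}
Write $\mathbf{x}_u,\mathbf{y}_u,\mathbf{z}_u$ for the blocks $X_u^{u+L-1},Y_u^{u+L-1},Z_u^{u+L-1}$.
For $u\geq1$, define
\begin{align*}
S_u=\left\{s\in[1:u]~:~\mathbf{y}_s=\mathbf{y}_u,\ \text{and }\mathbf{z}_v\neq\mathbf{z}_u\text{ for all }v\in[s:u-1]\right\},
\qquad
q_u=P_{X_1^L|Y_1^L}(\mathbf{x}_u|\mathbf{y}_u).
\end{align*}
Then $u\in S_u$, and $q_u>0$ almost surely.
If $s\in S_u\cap S_{u'}$ with $u<u'$, then $\mathbf{y}_u=\mathbf{y}_{u'}=\mathbf{y}_s$ and $\mathbf{z}_u\neq\mathbf{z}_{u'}$, so $\mathbf{x}_u\neq\mathbf{x}_{u'}$.
Thus the weights of the sets containing $s$ are probabilities of different strings under $P_{X_1^L|Y_1^L}(\cdot|\mathbf{y}_s)$, and \eqref{eqn:kraft} holds.

If $v_i$ exists, $S_{u_i}$ consists of the $\mathbf{Y}$-matches in $[v_i+1:u_i]$.
Since $v_i$ and $u_i$ are both $\mathbf{Y}$-matches, $|S_{u_i}|=n_i$.
The phrase then costs at most $\lceil\log(1+k)\rceil+\log|S_{u_i}|$ bits, because it is written out only when $k\leq\log n_i$.
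The remaining phrases, including the first, have no earlier joint match.
They have distinct values $\mathbf{z}_{u_i}$, so there are at most $\alpha^L$ of them, and each costs at most $\lceil\log(1+k)\rceil+k$ bits.

Apply Lemma \ref{lemma:count} to $S_{u_1},\dots,S_{u_N}\subseteq[1:NL]$.
Since $\mathbb{E}[\log(1/q_u)]=H(X_1^L|Y_1^L)$ by stationarity,
\begin{align}
\mathbb{E}\left[\ell(w_1(X_1^{NL}|Y_1^{NL}))\right]
\leq N\left(H(X_1^L|Y_1^L)+\log L+\lceil\log(1+k)\rceil\right)+k\alpha^L.\label{eqn:fix}
\end{align}
Divide by $NL$, and let $N\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{remark}
The term $\log L$ can be deleted from \eqref{eqn:fix}, which also recovers the fixed-$L$ bound \cite[(28)]{IV2017}.
Let $a_u=\mathbb{E}[\log|S_u|]$.
Lemma \ref{lemma:count} applied to $S_1,\dots,S_n\subseteq[1:n]$ gives $a_1+\dots+a_n\leq nH(X_1^L|Y_1^L)$ for every $n$.
By stationarity $|S_{u+1}\setminus\{1\}|$ is distributed as $|S_u|$, so $a_u$ is nondecreasing.
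Hence $a_u\leq H(X_1^L|Y_1^L)$ for every $u$.
\end{remark}

\subsection{Optimality of Algorithm 4}

Here Lemma \ref{lemma:count} is used twice.
Applied to whole windows, it bounds the number of phrases.
Applied to the $\mathbf{Y}$-matches in the windows, it bounds the length of the pointers.

\begin{theorem}\label{theorem:var}
For any jointly stationary finite-alphabet processes $\mathbf{X},\mathbf{Y}$, ergodic or not,
\begin{align*}
\limsup_{n_w\to\infty}\limsup_{K\to\infty}\frac{\mathbb{E}\left[\ell(w_4(X_1^{K}|Y_1^{K}))\right]}{K}\leq H(\mathbf{X}|\mathbf{Y}).
\end{align*}
\end{theorem}
\begin{proof}
Fix $n_w$ and let $m+1$ be the number of phrases.
By \eqref{eqn:cost}, the initial window and the last phrase together cost $O(\log K)$ bits, uniformly in the data.
For $i\leq m$, extend both the phrase and its window by one position:
\begin{align*}
W_i=Z_{u_i}^{u_i+l_i},\qquad I_i=[u_i-n_w:u_i]\subseteq[1:K].
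\end{align*}
The key property of the parsing is that
\begin{align}
\text{for each }s,\text{ the words }W_i\text{ with }s\in I_i\text{ are distinct.}\label{eqn:distinct}
\end{align}
Indeed, if $s\in I_i\cap I_j$ with $i<j\leq m$, then $u_i$ lies in the window of phrase $j$.
So $W_i=W_j$ would give a joint match of length $l_j+1\leq K-u_j+1$, contrary to the choice of $l_j$.
We now derive \eqref{eqn:path} below, assuming $m\geq1$ since it is immediate for $m=0$.

\emph{Number of phrases.}
Give $I_i$ the weight $(2\alpha)^{-(l_i+1)}$.
There are $\alpha^n$ words of length $n$, so \eqref{eqn:distinct} implies \eqref{eqn:kraft}.
Lemma \ref{lemma:count} gives
\begin{align*}
m\log(n_w+1)\leq\sum_{i=1}^m(l_i+1)\log(2\alpha)+m\log\frac Km\leq2K\log(2\alpha)+K,
\end{align*}
that is,
\begin{align}
m\leq\delta K,\qquad\text{where }\delta\triangleq\frac{\log(8\alpha^2)}{\log(n_w+1)}.\label{eqn:m}
\end{align}

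\emph{Length of the pointers.}
Fix an integer $r\geq0$.
Let $\pi$ be the conditional distribution of $X_0$ given $(X_{-r}^{-1},Y_{-r}^{r})$, taken to be uniform when the condition has probability zero, and let
\begin{align*}
\imath_t=-\log\pi(X_t|X_{t-r}^{t-1},Y_{t-r}^{t+r}),
\end{align*}
which is nonnegative and almost surely finite.
For strings of any length $l$, define
\begin{align*}
Q(x_1^l|y_1^l)=\prod_{t=1}^l p_t,\qquad
p_t=\begin{cases}\pi(x_t|x_{t-r}^{t-1},y_{t-r}^{t+r}),&r<t\leq l-r,\\ 1/|\mathcal{A}|,&\text{otherwise.}\end{cases}
\end{align*}
Summing over $x_l,x_{l-1},\dots,x_1$ in turn shows that $Q(\cdot|y_1^l)$ is a probability distribution on $\mathcal{A}^l$.

Let $S_i$ be the set of $\mathbf{Y}$-matches of phrase $i$ in $I_i$, so that $|S_i|=c_i+1$, and give it the weight
\begin{align*}
q_i=\frac{Q(X_{u_i}^{u_i+l_i-1}|Y_{u_i}^{u_i+l_i-1})}{\alpha\,l_i(l_i+1)}.
\end{align*}
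To verify \eqref{eqn:kraft}, fix $s$ and $l$ and consider the phrases with $s\in S_i$ and $l_i=l$.
All of them have the same side information $Y_s^{s+l-1}$.
By \eqref{eqn:distinct}, any two with the same source string differ in the last letter of $W_i$, so each source string occurs among them at most $\alpha$ times.
Their total weight is therefore at most $\frac1{l(l+1)}$, and these numbers sum to $1$ over $l\geq1$.

In each product $Q$, at most $2r$ factors come from the second case of the definition of $p_t$.
Since the phrases are disjoint and $\imath_t\geq0$, Lemma \ref{lemma:count} gives
\begin{align}
\sum_{i=1}^m\log(c_i+1)\leq\sum_{t=1}^K\imath_t+m(2r+1)\log\alpha+2\sum_{i=1}^m\log(l_i+1)+m\log\frac Km.\label{eqn:pointers}
\end{align}

\emph{Total length.}
By concavity, $\sum_{i=1}^m\log(l_i+1)\leq m\log(1+K/m)$, and the right side increases with $m$.
Thus \eqref{eqn:cost}, \eqref{eqn:m} and \eqref{eqn:pointers} yield
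\begin{align}
\ell(w_4(X_1^K|Y_1^K))\leq\sum_{t=1}^K\imath_t
+K\delta\left(1+(2r+2)\log\alpha+(\gamma+3)\log\left(1+\frac1\delta\right)\right)+O(\log K).\label{eqn:path}
\end{align}
Take expectations, divide by $K$, and let $K\to\infty$ and then $n_w\to\infty$, so that $\delta\to0$.
The double limit in the theorem is then at most $\mathbb{E}[\imath_0]=H(X_0|X_{-r}^{-1},Y_{-r}^r)$.
For $r\geq1$, since conditioning reduces entropy,
\begin{align*}
H(X_1^r|Y_1^r)=\sum_{t=1}^rH(X_t|X_1^{t-1},Y_1^r)\geq\sum_{t=1}^rH(X_t|X_{t-r}^{t-1},Y_{t-r}^{t+r})=r\,\mathbb{E}[\imath_0].
\end{align*}
Dividing by $r$ and letting $r\to\infty$ finishes the proof.
\end{proof}

\begin{remark}
Once the side information is fixed, each algorithm is a prefix code, so its expected length on $n$ symbols is at least $H(X_1^n|Y_1^n)$ \cite[Theorem 5.3.1]{CT2006}.
Consequently, in both theorems the outer limit exists and equals $H(\mathbf{X}|\mathbf{Y})$, whether the inner limit is taken as $\limsup$ or as $\liminf$.
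\end{remark}

\begin{remark}
Inequality \eqref{eqn:path} holds almost surely, and it has two further consequences.
If the pair $(\mathbf{X},\mathbf{Y})$ is also ergodic, the ergodic theorem applied to $(\imath_t)$ shows that Theorem \ref{theorem:var} holds almost surely without the expectation.
If the pairs $Z_t$ are independent and identically distributed, the choice $r=0$ shows that, as $K\to\infty$, the expected rate exceeds $H(X_0|Y_0)$ by at most $O(\log\log n_w/\log n_w)$.
\end{remark}

\end{document}
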